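# From Bags of Words to Word Order: Identifying Hidden Markov Models from Shuffled Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) are normally learned from ordered sequences, yet many data sets record only bags of words. Existing work on recovering order from counts concerns Markov chains whose states are observed. We ask whether order can be recovered when the states are hidden and may far outnumber the words. We prove that it can. For any number $k\ge3$ of states and any vocabulary of at least three words, almost every HMM is determined, up to time reversal, by the distribution of its bags of length at most $2k-1$. The reason is that a Hankel determinant formed from the bags has exactly two irreducible factors, one for each reading direction. This gives a polynomial-time algorithm from exact bag probabilities, as well as a root-$N$ consistent estimator. When there are at least as many words as states, length seven suffices. Finally, we give two cases where recovery fails. Over two words, there is an open set of HMMs on which $2^{\Omega(k^2)}$ different models share each bag distribution. Over three words, lengths of order $k^{2/3}$ are necessary.

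## 1 Introduction

A bag of words records how often each word occurs in a sentence and discards the positions. The sentences *dog bites man* and *man bites dog* have the same bag, so one bag says nothing about order. A large collection of bags can say much more, because the mechanism that orders words also governs which words occur together. Rabbat et al. (2008) and Zhu et al. (2008) fitted first-order Markov chains to shuffled sequences and found experimentally that useful transition probabilities can be recovered.

For an observed chain, this phenomenon is tied to the principal minors of the transition matrix (Pemmasani, 2026). That connection uses a separate count for each state. A hidden Markov model (HMM) provides no such counts: a model with a thousand states and three words yields three integers per sentence. To our knowledge, it has remained open whether bags determine an HMM, even when the emission matrix has full rank.

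**This work.** We answer the question for almost all HMMs and find the smallest vocabulary for which the answer is positive.

Our first results concern identification. We encode the bag distribution at each length as a polynomial and arrange these polynomials in a Hankel matrix. Its determinant is a product of two polynomials, which are exchanged when sentences are read backward. If they are coprime, either one determines the model. We prove that they are irreducible and non-proportional for almost every HMM over at least three words. Only the reading direction then remains undetermined.

Our next results concern computation. The identification argument becomes a polynomial-time algorithm, and the recovered model is locally Lipschitz in the bag probabilities. For vocabularies at least as large as the state space, a second algorithm needs only sentences of length at most seven.

Finally, we show that recovery can fail over a two-word vocabulary, however long the sentences are. It also fails when the vocabulary is small and the sentences are too short.

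**Summary of contributions.** We (1) prove that *bags of words determine almost every HMM up to reversal*, with no bound on the number of states relative to the vocabulary, (2) give *polynomial-time algorithms* from exact bag probabilities, and (3) show that *a vocabulary of three words is necessary* once there are four states.

**Related work.** Appendix A gives a fuller discussion. Classical results identify and learn HMMs from ordered strings (Petrie, 1969; Allman et al., 2009; Hsu et al., 2012). In contrast, *our observations contain no positions*. Work on shuffled sequences and occupation counts treats Markov chains (Rabbat et al., 2008; Zhu et al., 2008; Pemmasani, 2026). By comparison, *our states are hidden*. Irreducibility is a known source of uniqueness in multidimensional phase retrieval (Bruck and Sodin, 1979; Hayes, 1982). *We apply that principle to a Hankel determinant and reconstruct a sequence model from one of its factors.*

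## 2 Word order can be identified by factoring a Hankel determinant

**Models.** The vocabulary is $[n]=\{1,\dots,n\}$. A *weighted automaton* with $k$ states is a tuple $\theta=(\alpha,A_1,\dots,A_n,\beta)$, with $\alpha,\beta\in\mathbb C^k$ and $A_x\in\mathbb C^{k\times k}$. It gives the sentence $x_1\cdots x_L$ the weight $\alpha^\top A_{x_1}\cdots A_{x_L}\beta$. Automata with fewer states are padded with zeros.

For invertible $S$, the automaton $(S^{-\top}\alpha,(SA_xS^{-1})_x,S\beta)$ is *similar* to $\theta$ and gives every sentence the same weight. The *reversal* $\theta^\top=(\beta,(A_x^\top)_x,\alpha)$ reads sentences backward.

An HMM has an initial distribution $\pi$ and row-stochastic transition and emission matrices $T\in\mathbb R^{k\times k}$ and $O\in\mathbb R^{k\times n}$. It is the automaton
$$\alpha=\pi,\qquad A_x=\operatorname{diag}(Oe_x)\,T,\qquad \beta=\mathbf 1 .$$
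Sentence lengths are chosen independently of the words. We consider two classes. In the *general* class, $\pi$ is a free parameter. In the *stationary* class, $\pi^\top T=\pi^\top$, and the *time reversal* is the HMM $(\pi,\Pi^{-1}T^\top\Pi,O)$, where $\Pi=\operatorname{diag}(\pi)$. "Almost every" means outside a proper algebraic subset of the parameters of the class.

**Bags.** Let $z=(z_1,\dots,z_n)$ be commuting variables, and put
$$A(z)=\sum_x z_xA_x,\qquad F_L(z)=\alpha^\top A(z)^L\beta .$$
For an HMM, the coefficient of $z_1^{c_1}\cdots z_n^{c_n}$ in $F_L$ is the probability that a sentence of length $L$ has word counts $(c_1,\dots,c_n)$. Knowing the bag distribution at length $L$ is therefore the same as knowing $F_L$. Note that $\theta$ and $\theta^\top$ have the same $F_L$.

**Example.** Take $k=2$, $\alpha=\beta=e_1$ and $A(z)=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, where the entries are linear forms and $bc\neq0$. Then
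$$F_1=a,\qquad F_2-F_1^2=bc,\qquad F_3=a^3+2abc+bcd .$$
The bags reveal $a$, $d$ and $bc$. Factoring $bc$ gives $b$ and $c$ up to a rescaling, which is a similarity, and an exchange, which is the reversal.

**Roadmap of Section 2.** Section 2.1 extends this example to a criterion for any number of states. Section 2.2 shows that almost every HMM meets the criterion.

### 2.1 Identification of weighted automata

Define the Hankel matrices $H=(F_{i+j})_{0\le i,j<k}$ and $H^+=(F_{i+j+1})_{0\le i,j<k}$. Writing $A=A(z)$, define also
$$R=[\beta,\ A\beta,\ \dots,\ A^{k-1}\beta],\qquad Q=[\alpha,\ A^\top\alpha,\ \dots,\ (A^\top)^{k-1}\alpha].$$
The determinants $r=\det R$ and $q=\det Q$ are forms (homogeneous polynomials) of degree $\binom k2$. As in linear realization theory (Ho and Kalman, 1966),
$$H=Q^\top R,\qquad H^+=Q^\top AR,\qquad \det H=qr. \tag{1}$$
We call $\theta$ *regular* if $\det H$ is a product of two non-proportional polynomials that are irreducible over $\mathbb C$. These are then $q$ and $r$, up to scalars.

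**Theorem 1 (Identification by factorization).** *Let $k\ge2$. Suppose $\det H$ is nonzero and squarefree, with $c$ irreducible factors. The automata with at most $k$ states that have the same $F_0,\dots,F_{2k-1}$ as $\theta$ form at most $2^c-2$ similarity classes. In particular, if $\theta$ is regular, each of them is similar to $\theta$ or to $\theta^\top$.*

The proof is in Appendix B. The hypothesis depends only on the bag probabilities, and nothing is assumed of the competing automaton beyond its size. Some restriction on competitors is unavoidable, since the shuffled language itself has the same bags.

### 2.2 Identification of hidden Markov models

HMMs have $O(k^2+kn)$ parameters, while automata have order $nk^2$, so a property of almost every automaton need not hold for HMMs. The next theorem shows that regularity does. The *restriction* of a model to a set of words is obtained by setting the other variables $z_x$ to zero.

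**Theorem 2 (Bags determine almost every HMM).** *Let $k,n\ge3$. In each class, almost every HMM is regular, has a regular restriction to the words $\{1,2,3\}$, and has the following property. Suppose a second HMM with at most $k$ states has the same bag distribution at every length $L\le2k-1$. Then, up to relabeling of its states, the second HMM is*

1. *the first HMM or its time reversal, in the stationary class;*
2. *the first HMM, in the general class.*

*The same conclusion holds for any $2k$ consecutive lengths.*

The proof is in Appendix C. For example, the counts of three words determine all the roughly one million parameters of a typical thousand-state HMM. A nonstationary start also reveals the direction of time.

The proof shows that regularity is a Zariski-open condition, so it extends to larger families. Almost every weighted automaton with $k,n\ge3$ is regular. So is almost every HMM that ends its sentences by emitting an additional stop token. Indeed, letting each state stop with probability $1/2$ merely rescales a regular model.

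## 3 Word order can be computed in polynomial time

Maximum likelihood for shuffled data involves a sum over the orderings of each bag. The algorithms in this section avoid that sum.

**Roadmap of Section 3.** Section 3.1 treats all vocabularies of at least three words. Section 3.2 shortens the sentences when the vocabulary is large.

### 3.1 Recovery with any number of hidden states

**Theorem 3 (Polynomial-time recovery).** *Suppose $\theta$ has rational entries and a regular restriction to $\{1,2,3\}$. Take as input $k$ and the weights of the $O(nk^4)$ bags of length at most $2k-1$ that are supported on a set $\{1,2,3,x\}$. A deterministic algorithm outputs an automaton similar to $\theta$ or $\theta^\top$ in time polynomial in the input size.*

The proof is in Appendix D. The algorithm factors the Hankel determinant and then solves linear equations. Factorization might appear too fragile for sampled data, but the next result shows that the identification is stable.

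**Proposition 4 (Stability).** *For each regular $\theta$ there are $C,\delta_0>0$ with the following property. Suppose the coefficients of $F_0,\dots,F_{2k-1}$ for a $k$-state automaton $\theta'$ are within $\delta\le\delta_0$ of those for $\theta$. Then $\theta'$ is similar to an automaton within $C\delta$ of $\theta$ or $\theta^\top$.*

The proof is in Appendix E. Given $N$ independent bags of each of these lengths from a regular HMM, choose a $k$-state HMM whose bag probabilities are closest to the empirical frequencies in maximum norm. Its probabilities are within twice the sampling error of the true ones. It therefore estimates the model at rate $O_P(N^{-1/2})$, up to similarity and reversal.

### 3.2 Recovery from short sentences

**Theorem 5 (Length seven suffices for large vocabularies).** *Let $3\le k\le n$. For almost every HMM in either class, $F_1,\dots,F_7$ determine $(\pi,T,O)$ by an explicit randomized algorithm, up to relabeling and, in the stationary class, time reversal. The algorithm succeeds with probability one. It uses polynomially many arithmetic operations in $n$ and one $k\times k$ eigendecomposition.*

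The proof is in Appendix F. The generating function of the bags is a ratio of affine functions along one special direction for each hidden state. Along such a direction, three successive Taylor coefficients form a geometric progression. We show that the resulting quartic equations locate all $k$ directions by linear algebra.

## 4 Scenarios where recovery fails

We now give two obstructions that apply to every algorithm. Section 4.1 concerns the size of the vocabulary, and Section 4.2 concerns the length of the sentences.

### 4.1 Failed scenario 1: A vocabulary of two words

A form in two variables splits into linear factors, so $\det H$ can be divided between $q$ and $r$ in many ways. We show that many of these divisions come from HMMs with positive parameters.

**Theorem 6 (Failure of recovery: Two words).** *Let $n=2$ and $k\ge4$. Each class contains a nonempty open set of HMMs with the following property. For each HMM in the set, there are $2^{\binom{k-1}{2}}$ HMMs with $k$ states in the same class that have its bag distribution at every length and define pairwise different processes.*

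The proof is in Appendix G. Four states already give eight processes, whereas reversal accounts for at most two. Thus the condition $n\ge3$ in Theorem 2 is sharp for every $k\ge4$.

### 4.2 Failed scenario 2: Short sentences over a small vocabulary

**Proposition 7 (Failure of recovery: Short sentences).** *Let $k,n\ge3$ and $\binom{n+L}{n}<k(n+k-2)$. Almost every stationary HMM shares $F_0,\dots,F_L$ with infinitely many stationary $k$-state HMMs that define different processes.*

The proof is in Appendix H. For $n=3$, identification requires $L=\Omega(k^{2/3})$. Ordered strings of length $O(\log k)$ suffice for almost every HMM (Q. Huang et al., 2016). Shuffling therefore preserves identifiability but greatly increases the length required.

## 5 Discussion

This paper studies how much of a hidden-state sequence model survives the removal of word order. There are three findings: (1) over at least three words, the bags of almost every HMM determine everything except possibly the reading direction; (2) the model can be computed from exact bag probabilities in polynomial time; and (3) over two words, exponentially many models can remain indistinguishable. The threshold has an algebraic explanation: forms in two variables always split, while forms in three variables typically do not.

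## 6 Limitations and future work

First, the running-time guarantees assume exact probabilities. We do not bound the constant in Proposition 4 by a polynomial in $k$, so we do not claim polynomial sample complexity. Second, structured models can lie in the exceptional set of Theorem 2. This includes HMMs in which several states deterministically emit the same word, such as higher-order Markov chains. Third, the length needed over three words is only located between order $k^{2/3}$ and $2k-1$. Closing this gap, treating a single fixed length, and giving a smoothed analysis of Theorem 5 are natural next steps.

# Supplementary Material

## A Related work

Rabbat et al. (2008) modeled unordered network paths as shuffled random walks and estimated the transitions by expectation-maximization. Zhu et al. (2008) developed this approach for bigram language models. The closest theoretical work we know is Pemmasani (2026), which studies the occupation law of a finite Markov chain through time reversal and principal minors. Matrices with equal principal minors were characterized by Loewy (1986) in the absence of cuts, and by Chatterjee et al. (2024) in general. *Our criterion replaces principal minors by the factors of a Hankel determinant, and needs only three variables however many states there are.*

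Other studies learn HMMs from limited temporal information. K. Huang et al. (2018) use ordered adjacent pairs under a scattering assumption on the emissions. T.-K. Huang and Schneider (2013) use independent observations taken at unknown times, in groups with randomly drawn initial distributions. *Our bags consist of the dependent words of one trajectory, and the emissions may be strictly positive.*

Several of our tools are classical. The factorization (1) is that of Ho and Kalman (1966), taken over a polynomial ring. Polynomial factorization describes the ambiguities in phase retrieval (Bruck and Sodin, 1979; Hayes, 1982) and in reconstructing one string from its substring compositions (Acharya et al., 2015). Reichstein and Vistoli (2017) showed that the characteristic polynomial of a generic linear combination of three or more matrices determines them up to similarity and finitely many choices. The exchange of zeros in Appendix G is of the kind studied by Vinnikov (1990). *We obtain uniqueness up to reversal within the much smaller family of HMMs, and our counterexamples respect positivity and stationarity.*

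## B Proof of Theorem 1

We first reconstruct the model from one factor of $\det H$. Let $e$ denote the first coordinate vector.

**Lemma 8.** *Suppose $q$ and $r$ are nonzero and coprime. Let $\mathcal Y$ be the space of row vectors $y=(y_0,\dots,y_{k-1})$, with $y_j$ a form of degree $j$, such that $r$ divides every entry of $y\operatorname{adj}(H)$. The rows of $R$ are a basis of $\mathcal Y$ over $\mathbb C$. If the rows of $\widetilde R$ are any basis of $\mathcal Y$, then*
$$\widetilde A(z)=\widetilde R\,H^{-1}H^+\widetilde R^{-1},\qquad \widetilde\beta=\widetilde Re,\qquad \widetilde\alpha^\top=e^\top H\widetilde R^{-1} \tag{2}$$
*defines an automaton similar to $\theta$.*

*Proof.* By (1), $R\operatorname{adj}(H)=r\operatorname{adj}(Q^\top)$, so the rows of $R$ lie in $\mathcal Y$. They are independent because $r\ne0$.

Conversely, let $y\in\mathcal Y$. Then $r$ divides each entry of
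$$y\operatorname{adj}(H)\,Q^\top=q\,y\operatorname{adj}(R).$$
Since $q$ and $r$ are coprime, $yR^{-1}$ has polynomial entries. Replacing $z$ by $\lambda z$ multiplies both $y$ and $R$ on the right by $\operatorname{diag}(1,\lambda,\dots,\lambda^{k-1})$. Hence $yR^{-1}$ is invariant under scaling of $z$, and so is constant.

It follows that $\widetilde R=SR$ for a constant invertible $S$. By (1), $H^{-1}H^+=R^{-1}AR$. The three expressions in (2) are therefore $SAS^{-1}$, $S\beta$ and $\alpha^\top S^{-1}$. ∎

Now let $\theta'$ have the same $F_0,\dots,F_{2k-1}$ as $\theta$. It has the same $H$ and $H^+$, and $q'r'=\det H$. This polynomial is nonzero and squarefree, so $q'$ and $r'$ are coprime. By Lemma 8, the similarity class of $\theta'$ is determined by $r'$ up to a scalar.

Both $q'$ and $r'$ have positive degree. Thus $r'$ is proportional to the product of a nonempty proper subset of the $c$ factors, which leaves at most $2^c-2$ choices. When $c=2$, the choices $r$ and $q$ are realized by $\theta$ and $\theta^\top$. ∎

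## C Proof of Theorem 2

We use two standard results.

- **Eigenvector test** (Hautus, 1969). The matrix $[b,Bb,\dots,B^{k-1}b]$ is singular if and only if $B$ has a left eigenvector $\ell$ with $\ell^\top b=0$.
- **Bertini's theorem** (Lazarsfeld, 2004, Theorem 3.3.1). Let $X$ be an irreducible complex variety and $f:X\to\mathbb P^m$ a morphism. For a general linear subspace $\Lambda$ of codimension less than $\dim\overline{f(X)}$, the set $f^{-1}(\Lambda)$ is irreducible.

**Reduction to three examples.** Regularity consists of three requirements: $r$ is irreducible, $q$ is irreducible, and $q,r$ are linearly independent. Each is a Zariski-open condition on the coefficients, as is being squarefree.

In the stationary class, replace $\pi$ by the vector of principal $(k-1)$-minors of $I-T$. This vector is polynomial in $T$, and is a positive multiple of $\pi$ when $T$ is irreducible and stochastic. The requirements are then Zariski-open in the complex affine space
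$$\{(T,O):\ T\mathbf 1=\mathbf 1,\ O\mathbf 1=\mathbf 1\},$$
in which the positive parameters are Zariski dense.

It suffices to take $n=3$ and meet each requirement somewhere in this space, because nonempty open subsets of it intersect. A resulting regular stationary HMM is also an example for the general class. Appending zero columns to $O$ gives an example with a regular restriction for every $n>3$. Finally, a model with a regular restriction is regular, since a factorization or a proportionality would pass to the restriction.

**Step 1: An irreducible hypersurface.** For $w\in\mathbb C^k$ and $W=\operatorname{diag}(w)$, put
$$\Delta(w)=\det[\mathbf 1,\ WT\mathbf 1,\ \dots,\ (WT)^{k-1}\mathbf 1].$$
Then $r(z)=\Delta(Oz)$. Take $T$ generic subject to $T\mathbf 1=\mathbf 1$. Its inverse $U$ is generic subject to $U\mathbf 1=\mathbf 1$, a constraint that leaves any $k-1$ columns free. Hence, for every $J\subset[k]$ with $|J|\le k-2$,
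$$\dim\operatorname{span}\{\mathbf 1,\ e_j,\ Ue_j: j\in J\}=\min(k,\,2|J|+1). \tag{3}$$

By the eigenvector test, $\Delta(w)=0$ exactly when there are $\ell\neq0$ and $t\in\mathbb C$ with
$$\ell^\top\mathbf 1=0,\qquad \ell_iw_i=t\,\ell^\top Ue_i\quad\text{for all } i.$$
Let $J=\{i:\ell_i=0\}$. The first equation gives $|J|\le k-2$. There are three cases.

- If $t=0$, at least two coordinates of $w$ vanish. Such $w$ form a set of dimension $k-2$.
- If $t\ne0$ and $J\ne\emptyset$, then $\ell$ annihilates the span in (3). The projective point $[\ell]$, if one exists, ranges over a set of dimension at most $k-2|J|-2$. The vector $w$ is determined by $[\ell]$, $t$ and $(w_j)_{j\in J}$. Such $w$ form a set of dimension at most $k-|J|-1\le k-2$.
- If $t\ne0$ and $J=\emptyset$, then $w_i=t\,\ell^\top Ue_i/\ell_i$. Such $w$ form the image of an irreducible variety of pairs $([\ell],t)$, of dimension $k-1$.

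In particular, $\Delta\neq0$. Every component of its zero set has dimension $k-1$, so that set is the closure of the image in the third case. The hypersurface $X=\{\Delta=0\}\subset\mathbb P^{k-1}$ is therefore irreducible.

**Step 2: Irreducibility of $r$.** Projection from the point $[\mathbf 1]$ gives a morphism $f:X\setminus\{[\mathbf 1]\}\to\mathbb P^{k-2}$. We claim that its image is dense.

Otherwise all its nonempty fibers have positive dimension, so $X$ is a union of lines through $[\mathbf 1]$. Now $X$ contains $\{w_i=w_j=0\}$ for all $i\ne j$, as the choice $\ell=e_i-e_j$, $t=0$ shows. It would therefore contain every hyperplane $\{w_i=w_j\}$. This contradicts irreducibility, because $k\ge3$.

The columns of a generic $O\in\mathbb C^{k\times3}$ with $O\mathbf 1=\mathbf 1$ span a general projective plane through $[\mathbf 1]$. This plane projects to a general line in $\mathbb P^{k-2}$, whose codimension is $k-3<k-2$. By Bertini's theorem, the plane curve $\{r=0\}$ is irreducible after one point is removed. A plane curve has no isolated points, so $r$ is a scalar times a power of an irreducible form.

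To exclude higher powers, take $T=I$. Then
$$r=\prod_{i<j}\big((Oz)_j-(Oz)_i\big).$$
The rows of $O$ are generic points of an affine plane, so their differences are pairwise non-proportional. Thus $r$ is squarefree here, and hence for generic $(T,O)$. It follows that $r$ is irreducible for generic $(T,O)$.

**Step 3: Irreducibility of $q$.** Choose positive $(T,O)$ with $T$ invertible and $r$ irreducible. Let $\widetilde T=\Pi^{-1}T^\top\Pi$ and $S=\Pi T$. For every diagonal $W$,
$$(W\widetilde T)^\top=S(WT)S^{-1},\qquad S\mathbf 1=\pi,\qquad \pi^\top S^{-1}=\mathbf 1^\top. \tag{4}$$
Hence the polynomial $q$ of the time-reversed HMM equals $\det(S)\,r$, which is irreducible. Equation (4) also shows that the time-reversed HMM is similar to $\theta^\top$.

**Step 4: Linear independence.** Let $T$ be the cyclic shift $(Tv)_i=v_{i+1}$, so that $\pi$ is uniform. Choose $O$ with $Oz=w=(z_1,z_2,\dots,z_2,z_3)$. At $z_3=0$, the matrix $WT$ is a nilpotent weighted shift. Then $R$ is anti-triangular and $Q$ is triangular, and up to nonzero constants
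$$r=\prod_{i=1}^{k-1}w_i^{\,i},\qquad q=\prod_{i=1}^{k-1}w_i^{\,k-i}.$$
Their degrees in $z_1$ are $1$ and $k-1$, so they are independent. This completes the proof of regularity.

**Step 5: From automata to HMM parameters.** For almost every HMM, $T$ is invertible and $Oe_1$ has distinct entries. Moreover,
$$A_1\Big(\sum_xA_x\Big)^{-1}=\operatorname{diag}(Oe_1).$$
If a similarity $S$ carries this HMM to another HMM, it carries this diagonal matrix to a diagonal matrix. So $S$ has one nonzero entry in each row and column. The condition $S\mathbf 1=\mathbf 1$ then makes it a permutation.

By Theorem 1, the second HMM is similar to $\theta$ or $\theta^\top$. In the stationary class, (4) and the preceding paragraph give conclusion 1. Every HMM satisfies $(\sum_xA_x)\beta=\beta$, and similarity preserves this equation. For $\theta^\top$ it reads $T^\top\pi=\pi$, which fails almost everywhere in the general class. This gives conclusion 2.

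**Step 6: Other lengths.** Suppose $F_m,\dots,F_{m+2k-1}$ are given, with $m\ge1$. The matrix $H_m=(F_{m+i+j})=Q^\top A^mR$ is invertible over $\mathbb C(z)$, because $A(\mathbf 1)=T$ is invertible. Put $C=H_m^{-1}H_{m+1}=R^{-1}AR$. Then $H=H_mC^{-m}$ and $H^+=HC$. A competitor with the same $H_m$ also has invertible $Q$, $A$ and $R$, so these formulas apply to it too. The two models therefore share $F_0,\dots,F_{2k-1}$. ∎

## D Proof of Theorem 3

All polynomials below have at most four variables and degree $O(k^2)$. They have polynomially many coefficients, and the determinants and adjugates can be computed by interpolation. Rational polynomials in a fixed number of variables can be factored over $\mathbb Q$ in deterministic polynomial time (Lenstra et al., 1982; Kaltofen, 1985).

First restrict to $\{1,2,3\}$ and factor $\det H$. The forms $q$ and $r$ are rational and irreducible over $\mathbb C$, so they are the two factors found. Choose one. After replacing $\theta$ by $\theta^\top$ if necessary, it is proportional to $r$. Solve
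$$y\operatorname{adj}(H)=r\,u \tag{5}$$
for the coefficients of $y$, graded as in Lemma 8, and of a polynomial row vector $u$ of degree at most $k^2$. This is a linear system. By Lemma 8, a basis of its solutions gives $\widetilde R=SR$ for a constant invertible $S$.

Next, for each $x>3$, restrict to $\{1,2,3,x\}$. This restriction is regular, and we mark its matrices by a superscript $(x)$. Factor $\det H^{(x)}$ and select the factor that becomes proportional to $r$ at $z_x=0$. Solve (5) with this factor. Among the bases of solutions, choose the unique one that becomes $\widetilde R$ at $z_x=0$. It equals $SR^{(x)}$, with the same $S$ for every $x$.

Finally, evaluate (2) at a spanning set of integer points where the Hankel determinant is nonzero. Such points can be found in the grid $\{0,\dots,k^2\}^4$, since the determinant times any nonzero linear form has degree at most $k^2$. This yields $S^{-\top}\alpha$, $S\beta$ and every $SA_xS^{-1}$. Each word requires a constant number of stages, each of polynomial bit complexity. ∎

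## E Proof of Proposition 4

Constants in $O(\cdot)$ depend on $\theta$. By (1), $q'r'=qr+O(\delta)$.

Consider the multiplication map $([f],[g])\mapsto[fg]$ on pairs of projective classes of forms of degree $\binom k2$. Its domain is compact. Its fiber over $[qr]$ consists of $([q],[r])$ and $([r],[q])$. Its differential is injective at both points: if $\dot q\,r+q\,\dot r$ is a multiple of $qr$, then coprimality forces $\dot q\in\mathbb Cq$ and $\dot r\in\mathbb Cr$.

For small $\delta$, compactness places $([q'],[r'])$ near one of these two points, and injectivity of the differential makes the distance $O(\delta)$. Reverse $\theta'$ if necessary. A scalar multiple of $r'$ is then $r+O(\delta)$.

With this normalization, the linear systems (5) for $\theta$ and $\theta'$ differ by $O(\delta)$. The first has a $k$-dimensional solution space. The rows of $R'$ give a $k$-dimensional space of solutions to the second. Every unit vector in the latter space is within $O(\delta)$ of the former. Since the dimensions agree, there is an invertible $S$ with $SR'=R+O(\delta)$.

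Evaluate (2) for $\theta'$ with $\widetilde R=SR'$, at a fixed spanning set of points where $qr\neq0$. The resulting automaton is similar to $\theta'$ and within $O(\delta)$ of $\theta$. ∎

## F Proof of Theorem 5

Put $y=\Pi Oz$, $Y=\operatorname{diag}(y)$ and $K=T\Pi^{-1}$. For $L\ge1$ we have $F_L=\mathbf 1^\top Y(KY)^{L-1}\mathbf 1$. Hence, as a formal power series,
$$G:=\sum_{L\ge1}F_L=\mathbf 1^\top Y(I-KY)^{-1}\mathbf 1=\frac{\det(I-KY+\mathbf 1\mathbf 1^\top Y)}{\det(I-KY)}-1. \tag{6}$$

**Step 1: Reduction to $k$ variables.** Almost everywhere, $O$ has rank $k$ and $K+K^\top$ is invertible; Step 3 supplies a stationary example of the latter. The symmetric matrix of the quadratic form $F_2=y^\top Ky$, written in the variable $z$, then has range equal to the row space $V$ of $O$. Restrict $z$ to $V$. On this known space, $y_1,\dots,y_k$ are unknown linear coordinates. Let $a_1,\dots,a_k\in V$ be the dual basis.

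**Step 2: Quartic equations for the hidden directions.** Expand $G(z+sv)=\sum_m s^mg_m(z,v)$. Let $\Phi(z,v)$ be the part of $g_1g_3-g_2^2$ that has degree four in $z$. It is a quartic form in $v$ and is computable from $F_1,\dots,F_7$. Let $\mathcal S$ be the span of the forms $\Phi(z,\cdot)$, $z\in V$. This definition does not depend on coordinates.

Both determinants in (6) are affine in each $y_i$. Thus $G(z+sa_i)$ is a ratio of affine functions of $s$, which gives $g_1g_3=g_2^2$ at $v=a_i$. Every form in $\mathcal S$ therefore vanishes at $a_1,\dots,a_k$.

**Step 3: These equations span all such quartics.** Work in the coordinates $y$, for $v$ as well as for $z$. Let $M(K)$ be the square matrix of coefficients of $y^bv^c$ in $\Phi$. Here $b$ and $c$ range over exponent vectors of degree four with at least two nonzero entries. If $M(K)$ is invertible, then $\mathcal S$ is the whole space of quartics vanishing at the $a_i$.

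The entries of $M(K)$ are homogeneous of degree six in $K$. It suffices to find one invertible example that, after rescaling $K$, comes from a stationary HMM.

Take $K=I+\varepsilon E$, where $E$ is symmetric with zero diagonal and generic positive off-diagonal entries. For small $\varepsilon>0$, the probability vector $\pi\propto K^{-1}\mathbf 1$ is positive. After rescaling $K$ so that $K\pi=\mathbf 1$, the matrix $T=K\Pi$ is stochastic with stationary distribution $\pi$. Also, $K+K^\top$ is invertible.

For $K=I+\varepsilon E$, put $u_i=y_i/(1-y_i)$. Then
$$G=\sum_{m\ge1}\varepsilon^{m-1}\sum_{i_1,\dots,i_m}E_{i_1i_2}\cdots E_{i_{m-1}i_m}\,u_{i_1}\cdots u_{i_m}.$$
Each term of $g_1g_3-g_2^2$ comes from two index sequences. If their total length is $m$, it carries the factor $\varepsilon^{m-2}$. It can contribute to $v^c$ only if the sequences cover $J=\operatorname{supp}(c)$. The lowest power of $\varepsilon$ occurs when they list each element of $J$ exactly once.

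For $j\ge1$, the coefficient of $s^j$ in $u_i(y_i+sv_i)$ is $v_i^j(1-y_i)^{-j-1}$. The coefficient of $v^c$ in $g_1g_3-g_2^2$ is therefore
$$\varepsilon^{|J|-2}\Big(\kappa_c\prod_{i\in J}(1-y_i)^{-c_i-1}+O(\varepsilon)\Big),$$
with the following constants.

| Nonzero entries of $c$ | $\kappa_c$ |
|---|---|
| $(3,1)$ | $1$ |
| $(2,2)$ | $-2$ |
| $(2,1,1)$ at $(i,j,l)$ | $2(E_{ij}+E_{il}-2E_{jl})$ |
| $(1,1,1,1)$ | $2\sum_{\text{adjacent}}E_eE_f-8\sum_{\text{disjoint}}E_eE_f$ |

In the last row, the sums run over unordered pairs of distinct edges of the complete graph on $J$. All these constants are nonzero for generic $E$.

Divide column $c$ of $M(K)$ by $\kappa_c\varepsilon^{|J|-2}$ and let $\varepsilon\to0$. The limiting entry is zero unless $\operatorname{supp}(b)\subseteq J$, in which case it is $\prod_{i\in J}\binom{b_i+c_i}{b_i}$. The limit is thus block triangular. Its diagonal blocks, for supports of sizes two, three and four, are
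$$\begin{pmatrix}40&30&16\\30&36&30\\16&30&40\end{pmatrix},\qquad \begin{pmatrix}24&18&18\\18&24&18\\18&18&24\end{pmatrix},\qquad (16).$$
Their determinants are $5184$, $2160$ and $16$. Hence $M(K)$ is invertible for small $\varepsilon>0$, and therefore almost everywhere in both classes.

**Step 4: Recovering $\pi$ and $O$.** By Step 3, the annihilator of $\mathcal S$ among symmetric tensors is $\operatorname{span}\{a_i^{\otimes4}\}$. Compute it by linear algebra.

We now use simultaneous diagonalization (Leurgans et al., 1993). Draw two independent Gaussian elements of this space, and contract each twice with a Gaussian linear functional. This gives matrices $M_1=\sum_i\lambda_ia_ia_i^\top$ and $M_2=\sum_i\lambda_i'a_ia_i^\top$ on $V$. Almost surely, the $\lambda_i'$ are nonzero and the ratios $\lambda_i/\lambda_i'$ are distinct. The eigenvectors of $M_1M_2^{-1}$ are then the $a_i$, up to order and scale.

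The identity $F_1(a_i)=1$ fixes the scales. We now know the forms $y_i=\pi_i(Oz)_i$ on $V$, and they vanish on $V^\perp$. Evaluating at $z=\mathbf 1$ gives $\pi$, and then $O$.

**Step 5: Recovering $T$.** What remains is the problem for an observed chain, which we solve directly for completeness. Write $K=K_s+D$, with $K_s$ symmetric and $D$ antisymmetric. Then $F_2$ gives $K_s$, and
$$\sum_jy_j(K_sy)_j^2-F_3=\sum_jy_j(Dy)_j^2 .$$
On the right, the coefficient of $y_jy_i^2$ is $D_{ij}^2$. For distinct $i,j,l$, the coefficient of $y_iy_jy_l$ is $-2(ab+bc+ca)$, where $(a,b,c)=(D_{ij},D_{jl},D_{li})$.

Suppose $|a|,|b|,|c|$ are nonzero and distinct. Changing the sign of $c$ alone changes $ab+bc+ca$ by $-2c(a+b)\ne0$, and likewise for $a$ and $b$. So each triangle is determined up to a common sign. Propagating signs across shared edges determines $D$ up to one sign.

This supposition holds almost everywhere. For a given triangle, an example is $T=\mathbf 1\pi^\top+\eta\Pi^{-1}C$. Here $C$ is the antisymmetric unit circulation on that triangle, $\eta>0$ is small, and $\pi$ has distinct entries. This chain is stationary and has $D=\eta\Pi^{-1}C\Pi^{-1}$.

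The two candidates for $T$ are $K\Pi=T$ and $K^\top\Pi=\Pi^{-1}T^\top\Pi$. The second is stochastic exactly when $\pi$ is stationary, in which case it is the time reversal. ∎

## G Proof of Theorem 6

By homogeneity, it suffices to consider $z=(1+s,1-s)$. Write $A(s)=B_0+sB_1$, where $B_0=A_1+A_2$ and $B_1=A_1-A_2$. An HMM has $B_0=T$ and $B_1=\operatorname{diag}(o)T$, where state $i$ emits the two words with probabilities $(1\pm o_i)/2$.

**Step 1: Exchanging two zeros.** Consider a real automaton. Let $a$ and $b$ be nonzero simple real zeros of $r(s)$ and $q(s)$, respectively. Then $R(a)$ and $Q(b)$ have corank one. Choose nonzero real vectors with $\ell^\top R(a)=0$ and $v^\top Q(b)=0$.

The column space of $R(a)$ is invariant under $A(a)$. So $\ell$ is a left eigenvector of $A(a)$, and $\ell^\top\beta=0$. Likewise, $v$ is a right eigenvector of $A(b)$, and $\alpha^\top v=0$. Assume $\ell^\top v\ne0$, and put
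$$E=\frac{v\ell^\top}{\ell^\top v},\qquad S(s)=I-E+\frac{s-b}{s-a}\,E .$$
Then $S(s)\beta=\beta$ and $\alpha^\top S(s)^{-1}=\alpha^\top$. The eigenvector relations give
$$EA(s)(I-E)=(s-a)EB_1(I-E),\qquad (I-E)A(s)E=(s-b)(I-E)B_1E .$$
Consequently,
$$A'(s):=S(s)A(s)S(s)^{-1}=A(s)+(a-b)(EB_1-B_1E). \tag{7}$$
This is again affine in $s$. So $(\alpha,A',\beta)$ is a real automaton, and it has the same $F_L$ for every $L$. Its determinants are
$$r'=\frac{s-b}{s-a}\,r,\qquad q'=\frac{s-a}{s-b}\,q .$$
Since $S(0)$ is invertible, the exchange preserves each of the conditions $B_0\beta=\beta$ and $\alpha^\top B_0=\alpha^\top$.

**Step 2: A reversible base point.** Index the states by $0,\dots,k-1$. Choose a real matrix
$$\Gamma=\begin{pmatrix}0&\gamma\mathbf 1^\top\\ \gamma\mathbf 1&\operatorname{diag}(\gamma_1,\dots,\gamma_{k-1})\end{pmatrix}$$
of operator norm less than one, with $\gamma\ne0$ and distinct $\gamma_i$. An eigenvector whose $0$th coordinate vanished would have a single nonzero coordinate, contradicting the equation in row $0$. So every eigenvector has a nonzero $0$th coordinate, and the eigenvalues are simple. We may therefore write $\Gamma=P^\top\operatorname{diag}(o)P$, with $P$ orthogonal, $\rho=Pe_0$ positive, and distinct $o_i\in(-1,1)$.

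Let $D=\operatorname{diag}(1,u_1,\dots,u_{k-1})$, with small generic $u_i>0$. Define $\theta_0$ by $\alpha=\beta=e_0$ and $A(s)=D(I+s\Gamma)D$. The similarity $\operatorname{diag}(\rho)^{-1}PD^{-1}$ carries it to the HMM form with emission parameters $o$ and
$$\pi_i=\rho_i^2,\qquad T=\operatorname{diag}(\rho)^{-1}PD^2P^\top\operatorname{diag}(\rho).$$
Here $T$ is invertible, $T\mathbf 1=\mathbf 1$ and $\pi^\top T=\pi^\top$. Since $T\to\mathbf 1\pi^\top$ as $u\to0$, this is a stationary HMM with positive parameters.

The lower diagonal block of $A(s)$ is diagonal, with entries $\lambda_i(s)=u_i^2(1+s\gamma_i)$. Column operations reduce $R$ to a Vandermonde matrix and give
$$q=r=(s\gamma)^{k-1}\prod_{i\ge1}u_i\prod_{1\le i<j}\big(\lambda_j(s)-\lambda_i(s)\big).$$
The zero $s_{ij}$ of $\lambda_j-\lambda_i$ is a nonconstant function of $u_i/u_j$. For generic $u$, these $\binom{k-1}2$ zeros are finite, nonzero and distinct. At each one we can take $v=\ell$, since $Q=R$. In particular, $\ell^\top v\ne0$.

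**Step 3: Nearby automata are HMMs.** Consider a real automaton near $\theta_0$ with $B_0\beta=\beta$ and $\alpha^\top\beta=1$. In the HMM basis of Step 2, the matrix $B_1B_0^{-1}$ is close to $\operatorname{diag}(o)$, whose entries are distinct. A real similarity close to the identity therefore makes it diagonal and sends $\beta$ to $\mathbf 1$. All strict inequalities persist, so the result is an HMM near the base point. It is stationary if $\alpha^\top B_0=\alpha^\top$.

**Step 4: The zeros separate.** Near $\theta_0$, the polynomials $r$ and $q$ have simple real zeros $a_{ij}$ and $b_{ij}$ near $s_{ij}$. These depend analytically on the parameters. We show that $a_{ij}-b_{ij}$ is not identically zero on the stationary class.

In the basis defining $\theta_0$, add a small $\eta\ne0$ to entry $(i,j)$ of $B_0$, where $1\le i<j$. By Step 3, the result is similar to a nearby stationary HMM. The vector $u_je_i-u_ie_j$ is orthogonal to $\alpha=\beta=e_0$. Direct multiplication shows that it is

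- a left eigenvector of $A(s)$ when $\lambda_i(s)-\lambda_j(s)=-\eta u_j/u_i$;
- a right eigenvector of $A(s)$ when $\lambda_i(s)-\lambda_j(s)=\eta u_i/u_j$.

These equations determine $a_{ij}$ and $b_{ij}$, which therefore differ. By analyticity, each class contains open sets arbitrarily close to the base point on which $a_{ij}\ne b_{ij}$ for all pairs.

**Step 5: Counting the models.** The exchange (7) for each pair $(i,j)$ is continuous near $\theta_0$. It fixes $\theta_0$, where $a_{ij}=b_{ij}$. Starting close enough to $\theta_0$, we can therefore perform any subset of the exchanges, in a fixed order, and remain in the neighborhood of Step 3.

This produces $2^{\binom{k-1}2}$ HMMs in the same class with the same bags. On the open sets of Step 4, their polynomials $r$ have different zero sets, so no two are similar. Each has $qr\ne0$ and is therefore a minimal automaton. Minimal automata that assign the same weight to every sentence are similar (Schützenberger, 1961). Hence the processes are pairwise different. ∎

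## H Proof of Proposition 7

The positive stationary HMMs form a connected manifold of dimension $k(k-1)+k(n-1)=k(n+k-2)$. The map to the $\binom{n+L}{n}$ coefficients of $F_0,\dots,F_L$ is rational. Outside a proper algebraic subset it has constant rank, which by assumption is less than this dimension. The constant rank theorem then gives a curve through almost every HMM along which these coefficients are constant.

Near almost every HMM, all models are minimal, $T$ is invertible and $Oe_1$ has distinct entries. Two such models that define the same process are similar (Schützenberger, 1961). By Step 5 of Appendix C, they differ by a relabeling. Each process thus occurs at most $k!$ times on a short piece of the curve, so that piece contains infinitely many different processes. ∎
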